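\documentclass{article}

\title{\textsc{Minimax Regret for Bandit Optimisation of Ridge Functions on Non-Convex Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\bbP}{\mathbb P}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\reg}{\operatorname{Reg}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\const}{\operatorname{const}}
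\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\maketitle

\begin{abstract}
We study adversarial bandits with losses $f_t(x) = g_t(\ip{x,\theta})$, where the direction $\theta \in \R^d$ is fixed, the convex links $g_t$ change arbitrarily, and neither is known. Regret $\tilde O(d\sqrt n)$ was known when the action set is a convex body. We prove that connectedness is enough: on every compact connected set the minimax regret is $O(d \sqrt{n} \log^{3/2} n)$, which is optimal up to the logarithm. The index may therefore be any unknown combination of $d$ continuous features, and the losses may be far from convex. The method also gives the minimax rate for H\"older smooth indices, up to logarithms, and regret $\tilde O(d^{7/4}\sqrt n)$ for Lipschitz links on arbitrary compact sets.
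\end{abstract}

\section{Introduction}
Let $\cK \subset \R^d$ be a non-empty compact set, which need not be convex. Before the first of $n \geq 2$ rounds, an adversary picks $\theta \in \R^d$ and losses $f_1,\ldots,f_n : \cK \to \R$, each of which is:
\begin{enumerate}
\item[(a)] valued in $[0,1]$; and
\item[(b)] of the form $f_t(x) = g_t(\ip{x,\theta})$, where the \emph{link} $g_t$ is convex on an interval containing all values of the \emph{index} $\ip{x,\theta}$.
\end{enumerate}
The learner knows only $\cK$ and $n$. In round $t$ it plays $x_t \in \cK$ and sees a number in $[0,1]$ whose conditional mean, given everything that came before, is $f_t(x_t)$. This covers exact observations and Bernoulli observations. Define
\begin{align*}
\reg_n(x) = \E\left[\sum_{t=1}^n \big(f_t(x_t) - f_t(x)\big)\right]
\quad\text{and}\quad
\Reg_n = \inf_{\textrm{policy}} \sup_{\textrm{adversary}} \sup_{x \in \cK} \reg_n(x)\,,
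\end{align*}
where the adversary also chooses the law of the noise. Our main result is the following.

\begin{theorem}\label{thm:main}
If $\cK$ is connected, then $\Reg_n \leq \const d \sqrt{n} \log^{3/2}(n)$.
\end{theorem}

The constant is universal and there is no Lipschitz assumption. Only the logarithm can be improved, since \citet{DHK08} prove an $\Omega(d\sqrt n)$ lower bound for linear losses on a product of circles.

\citet{Lat21} obtained this rate, with a slightly smaller power of the logarithm, for convex bodies. Removing convexity of the domain changes the scope of the result. Let $\cX$ be any compact connected space and $\phi : \cX \to \R^d$ be continuous. Applied to $\cK = \phi(\cX)$, Theorem~\ref{thm:main} covers the losses $g_t(\ip{\phi(x),\theta})$. An example is $|p(x) - b_t|$ with $p$ an unknown polynomial and $(b_t)$ a hidden adversarial sequence of targets. Such losses can have many local minima, and the regret is measured against a global one.

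Theorem~\ref{thm:main} is the case $c=1$, $s=d$, $\varepsilon=0$ of the next statement, which needs the ridge structure only approximately and only on the piece containing the comparator. A vector is $s$-sparse if it has at most $s$ non-zero coordinates.

\begin{theorem}\label{thm:local}
Let $\cK = U_1 \cup \cdots \cup U_c$ with each $U_i$ compact and connected, and let $1 \leq s \leq d$ and $\varepsilon \geq 0$. There is a policy with the following property. Suppose that the losses satisfy (a), and that for some $i$, some $s$-sparse $\theta$ and some convex links, $|f_t(x) - g_t(\ip{x,\theta})| \leq \varepsilon$ for all $t$ and $x \in U_i$. Then for all $x_\star \in U_i$,
\begin{align*}
\reg_n(x_\star) \leq \const \left(\sqrt{c\,d\,s\,n}\, \log^{3/2}(n) + \varepsilon n \sqrt{d \log(n)}\right)\,.
\end{align*}
\end{theorem}

For $c=1$ the two terms agree, up to logarithms, with the known bounds for sparse \citep{APS12} and misspecified \citep{LSW20} linear bandits. The theorem also determines the nonparametric rate.

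\begin{corollary}\label{cor:holder}
Let $\beta > 0$ and suppose that $f_t = g_t \circ h : [0,1]^m \to [0,1]$, where $h$ is an unknown function in the unit ball of the H\"older space of order $\beta$ and the links $g_t : \R \to \R$ are convex and $1$-Lipschitz. Then, with constants depending on $m$ and $\beta$, the minimax regret is
\begin{align*}
\Omega\big(n^{\frac{\beta+m}{2\beta+m}}\big) \qquad\text{and}\qquad O\big(n^{\frac{\beta+m}{2\beta+m}} \log^{3/2}(n)\big)\,.
\end{align*}
\end{corollary}

This exponent is the one for a fixed smooth loss with no link \citep{LWS21}, although $g_t \circ h$ changes over time and is in general only Lipschitz when $\beta > 1$. Without any connectedness, for example on subsets of $\{0,1\}^d$, we still obtain $\sqrt n$ regret.

\begin{theorem}\label{thm:any}
Let $\cK$ be any compact set, $1 \leq s \leq d$ and $D = \max(1,\diam(\cK))$. If the adversary must also choose $\theta$ to be $s$-sparse with $\norm{\theta} \leq 1$ and the links to be $1$-Lipschitz, then $\Reg_n \leq \const d^{5/4} \sqrt{s n} \log^2(nD)$.
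\end{theorem}

Lastly, the dependence on $c$ in Theorem~\ref{thm:local} cannot be removed, and Theorem~\ref{thm:main} is false if the direction moves.

\begin{proposition}\label{prop:lower}
The following hold with Bernoulli observations.
\begin{enumerate}
\item[(i)] For $d \geq 16$, $1 \leq c \leq d/2$ and $n \geq cd$ there is a set $\cK \subset \R^d$ with $c$ connected components for which $\Reg_n \geq \sqrt{cdn}/23$, even if $\theta$ is $2$-sparse.
\item[(ii)] If $\cK$ is the unit circle in $\R^2$ and $f_t(x) = |\ip{x,\theta_t}|$ for an adversarial sequence with $\norm{\theta_t} \leq 1$, then the minimax regret is $\Omega(n^{3/5})$.
\end{enumerate}
\end{proposition}

We do not determine the exponent of $d$ for arbitrary compact sets. For $s = d$ it lies between $1$ and $7/4$. We also make no claim of computational efficiency.

\paragraph{Related work}
The model is due to \citet{Lat21}. That proof explores along level sets of the mean loss and uses convexity of $\cK$ to move points towards its minimiser, an operation that is unavailable here. For unrestricted convex losses on convex bodies, $\tilde O(\sqrt n)$ regret was first shown in dimension one by \citet{BDKP15}. Up to logarithms, the minimax regret is now known to lie between $d^{4/3}\sqrt n$ \citep{RH26} and $d^{3/2}\sqrt n$ \citep{BJLR26}. Proposition~\ref{prop:lower}(ii) shows that these upper bounds do not extend even to a circle.

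Non-convex action sets are standard for generalised linear bandits, where the link is known, fixed and monotone \citep{FCGS10}. \citet{SNNJ21} allow unknown adversarial convex links and a nonlinear index, but the learner knows the index.

The closest techniques come from the analysis of Thompson sampling for a fixed ridge loss on a convex body. \citet{BLS25} bound its Bayesian regret by $\tilde O(d^{5/2}\sqrt n)$ for monotone links, and \citet{Li26} by $\tilde O(d^{9/2}\sqrt n)$ for all convex links. We borrow their strategy of bounding the size of a family of losses whose minimisers reveal little about one another. Lemma~\ref{lem:band} is a version of Li's two-band lemma. The proof of Lemma~\ref{lem:any}, which is used only for Theorem~\ref{thm:any}, sharpens Li's Boolean rounding argument. Li also constructs such families of size $d(d+1)$, and Proposition~\ref{prop:lower}(i) uses the same mechanism. The new idea behind Theorem~\ref{thm:main} is to select the minimisers by first passage along a walk, which reduces the size to $\tilde O(d)$.

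The passage from variance to regret belongs to a line of work begun by \citet{RV14}. We use the offset form of \citet{FKQR21}. Theorem~\ref{thm:info} is a variant of results of \citet{XZ23} and \citet{LWZ25}, and a proof is included because our classes are infinite.

\paragraph{Notation}
We write $\const$ for a positive universal constant that may change between appearances. Variance is $\Var$ and relative entropy is $\KL$. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, and $\norm{x}_\Sigma^2 = x^\top \Sigma x$. The entrywise product of matrices is $A \circ B$, which satisfies $\rank(A \circ B) \leq \rank(A)\rank(B)$. Throughout, $\kappa = 1/100$.

\section{First passage on connected sets}\label{sec:walk}

A convex link takes each value above its minimum at most once on each side of a minimiser. Two suboptimal actions with equal loss therefore give a linear equation for $\theta$, provided they are on the same side. The difficulty is that the side of an action depends on $\theta$. To get around this, we walk through the action set and record when each candidate loss is first nearly minimised. Until that moment the walk has stayed on one side for that candidate.

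\begin{lemma}\label{lem:walk}
Let $U \subset \R^d$ be connected and $\rho > 0$. Let $\cH$ be a finite set of affine functions, each taking a value in $[-\rho,\rho]$ somewhere on $U$. Then there are points $y_h \in U$ and integers $\tau_h$ such that for every $h \in \cH$ we have $|h(y_h)| \leq \rho$, and all elements of
\begin{align*}
\{h(y_{h'}) : h' \in \cH,\ \tau_{h'} \leq \tau_h\} \setminus [-\rho,\rho]
\end{align*}
have the same sign.
\end{lemma}

\begin{proof}
Call a finite sequence in $U$ a walk if every $h \in \cH$ changes by less than $\rho$ in each step. Being joined by a walk is an equivalence relation whose classes are open in $U$, so there is only one class. By concatenation there is a walk $w_0,w_1,\ldots$ that visits $\{|h| \leq \rho\}$ for every $h \in \cH$. Let $\tau_h = \min\{\tau : |h(w_\tau)| \leq \rho\}$ and $y_h = w_{\tau_h}$. Before time $\tau_h$, consecutive values of $h$ exceed $\rho$ in magnitude and differ by less than $\rho$. Hence they share a sign.
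\end{proof}

\section{Information ratio}\label{sec:info}

Fix $\delta,\zeta \in (0,1]$. A \emph{model} is a pair $z = (U,h)$ consisting of a \emph{domain} $U \subset \cK$ and an affine function $h$ such that $|h| \leq 1$ on $U$ and $|h(x)| \leq \delta/4$ for some $x \in U$. One should think of $h$ as a guess of the index, shifted to vanish near the comparator. Let $\cF_z$ be the set of pairs $(f,v) \in [0,1]^{\cK} \times [0,2]$ such that for all $x,y \in U$,
\begin{align}
f(x) &\leq v && \text{if } |h(x)| \leq \delta\,, \label{eq:c1} \\
f(x) &\leq \lambda f(y) + (1-\lambda) v + \zeta && \text{if } |h(x)| > \delta,\ h(x) = \lambda h(y),\ 0 < \lambda \leq 1-\zeta\,. \label{eq:c2}
\end{align}
The number $v$ stands for the loss of the comparator. The constraints are linear in $(f,v)$, so $\cF_z$ is convex and is compact in the product topology. It contains $(0,0)$. The next lemma, proved in Section~\ref{sec:cover}, says that a small set of models is enough.

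\begin{lemma}\label{lem:cover}
In the setting of Theorem~\ref{thm:local} let $\delta = 1/(4n)$. In the setting of Theorem~\ref{thm:any} let $\delta = 1/(4nD)$, $c = 1$, $U_1 = \cK$ and $\varepsilon = 0$. Suppose that $\zeta = 2\varepsilon + 2/n \leq 1$. There is a set $\cZ$ of at most $c\, d^s (12n/\delta)^{s+1}$ models, with domains among $U_1,\ldots,U_c$, such that for all losses and comparators $x_\star$ allowed by the theorem, some $z \in \cZ$ satisfies
\begin{align*}
(f_t,\, f_t(x_\star) + \zeta) \in \cF_z \quad \text{for all } t\,.
\end{align*}
\end{lemma}

The following reduction is proved in Section~\ref{sec:reduction}.

\begin{theorem}\label{thm:info}
Let $\cZ$ be a finite set of models and $\alpha,\gamma > 0$. Suppose that for every choice of $(f_z,v_z) \in \cF_z$, $z \in \cZ$, and every random element $Z$ of $\cZ$ there is an $x \in \cK$ with
\begin{align}
\E[f_Z(x) - v_Z] \leq \alpha + \gamma \Var[f_Z(x)]\,. \label{eq:ratio}
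\end{align}
Then there is a policy such that, whenever $(f_t,v_t)_{t=1}^n$ all lie in the same $\cF_z$,
\begin{align*}
\E\left[\sum_{t=1}^n \big(f_t(x_t) - v_t\big)\right] \leq 2n\alpha + \gamma \log|\cZ|\,.
\end{align*}
\end{theorem}

The main work is to verify its hypothesis.

\begin{proposition}\label{prop:main}
Let $\cZ$ be a finite set of models with at most $c$ distinct domains. For suitable universal constants, let
\begin{align*}
N = \begin{cases}
\lceil \const d \log(2d/\delta) \rceil & \text{if the domains are assumed connected}\,, \\
\lceil \const d^{5/2} \log^{3/2}(2d) \rceil & \text{in general}\,.
\end{cases}
\end{align*}
Then the hypothesis of Theorem~\ref{thm:info} holds for every $\alpha \in [200 \zeta \sqrt N, 1]$ with $\gamma = \const c N \log(2/\alpha)/\alpha$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:any}]
The regret is at most $n$, so assume that $c,d \leq n$. Take $\delta$ and $\zeta$ as in Lemma~\ref{lem:cover}, and let $\Lambda = \log(1/\delta)$ and
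\begin{align*}
\alpha = 200 \zeta \sqrt N + \Lambda \sqrt{cNs/n}\,.
\end{align*}
We claim that the regret is at most $\const n\alpha$. This is trivial if $\alpha > 1$. Otherwise $\zeta \leq 1$, $\log|\cZ| \leq \const s\Lambda$ and $\log(2/\alpha) \leq \Lambda$. The three results above give
\begin{align*}
\reg_n(x_\star) \leq n\zeta + 2n\alpha + \const \frac{cNs\Lambda^2}{\alpha} \leq \const n \alpha\,.
\end{align*}
Substituting the two values of $N$ gives the two theorems.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:main}

A \emph{configuration} of size $N$ consists of a scale $r > 0$ and, for $1 \leq j \leq N$, models $z_j = (U,h_j)$ with a common domain, pairs $(f_j,v_j) \in \cF_{z_j}$, points $y_j \in U$ and reals $\ell_j$. With $e_{jk} = |f_j(y_k) - \ell_k|/r$, we require that for all $j$ and $k$:
\begin{enumerate}
\item[(C1)] $|h_j(y_j)| \leq \delta/4$ and $\ell_j - v_j \geq r$;
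\item[(C2)] $|\ell_j - \ell_k| \leq \kappa r$ and $\zeta \sqrt N \leq \kappa r$;
\item[(C3)] $\sum_{l \neq j} e_{jl}^2 \leq \kappa^2$.
\end{enumerate}
Thus $f_j$ lies well below the reference value at its own point and close to the reference values at all the others. The configuration is \emph{one-sided} if for every $j$ the numbers $h_j(y_1),\ldots,h_j(y_{j-1})$ have the same sign. We first bound the size of configurations, and then build a large one from any failure of \eqref{eq:ratio}.

\begin{lemma}\label{lem:band}
In a configuration, $|h_j(y_k)| > \delta$ for $k \neq j$. If $k,l \neq j$ and $h_j(y_k)$ and $h_j(y_l)$ have the same sign, then
\begin{align*}
\frac{|h_j(y_k) - h_j(y_l)|}{\max(|h_j(y_k)|, |h_j(y_l)|)} \leq 2\left(e_{jk} + e_{jl} + \frac{|\ell_k - \ell_l| + \zeta}{r}\right) \leq 8\kappa\,.
\end{align*}
\end{lemma}

\begin{proof}
For $k \neq j$ we have $f_j(y_k) - v_j \geq \ell_j - v_j - 2\kappa r \geq r/2$, so the first claim follows from \eqref{eq:c1}. For the second, assume by symmetry that $\lambda = h_j(y_k)/h_j(y_l) \in (0,1]$. The left-hand side is $1-\lambda$, and
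\begin{align*}
(1-\lambda)\frac{r}{2} \leq (1-\lambda)(f_j(y_l) - v_j) \leq |f_j(y_l) - f_j(y_k)| + \zeta\,.
\end{align*}
The second inequality follows from \eqref{eq:c2} when $\lambda \leq 1-\zeta$, and from $f_j(y_l) - v_j \leq 1$ otherwise. Finally, $|f_j(y_l) - f_j(y_k)| \leq r(e_{jk} + e_{jl}) + |\ell_k - \ell_l|$.
\end{proof}

\begin{lemma}\label{lem:one}
A one-sided configuration has size at most $\const d \log(2d/\delta)$.
\end{lemma}

\begin{proof}
Let $p = \lfloor N/2 \rfloor$ and assume that $p \geq 1$. Sort the indices by the value of $\ell_j$ and match neighbours to form $p$ disjoint pairs. Label the pairs $(a_i,b_i)$ so that $a_i < b_i$ and $b_1 < \cdots < b_p$. By (C2),
\begin{align}
\sum_{i=1}^p |\ell_{a_i} - \ell_{b_i}| \leq \kappa r\,. \label{eq:gaps}
\end{align}
Define
\begin{align*}
w_i = y_{a_i} - y_{b_i}\,, \qquad \sigma_i = \max_{k < b_i} |h_{b_i}(y_k)| > \delta\,, \qquad u_i = \nabla h_{b_i} / \sigma_i\,.
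\end{align*}
If $k < i$, then $a_k$ and $b_k$ are both less than $b_i$. Since the configuration is one-sided, Lemma~\ref{lem:band} applies to them with $j = b_i$. The pairs are disjoint, so the triangle inequality, (C2), (C3) and \eqref{eq:gaps} give
\begin{align*}
\Big(\sum_{k < i} \ip{u_i,w_k}^2\Big)^{1/2} \leq 2(\sqrt 2 \kappa + \kappa + \kappa) \leq 8\kappa\,.
\end{align*}
The same lemma shows that $|h_{b_i}(y_{a_i})| \geq (1-8\kappa)\sigma_i$, and (C1) shows that $|h_{b_i}(y_{b_i})| \leq \sigma_i/4$. Hence $|\ip{u_i,w_i}| \geq 1/2$. Because $|h_{b_i}| \leq 1$ on $U$, we also have $|\ip{u_i,w_k}| \leq 2/\delta$ for all $i$ and $k$.

The rest is the usual elliptical potential argument. Work in the span of $w_1,\ldots,w_p$, replacing each $u_i$ by its projection. Let $\lambda = \delta^2/(32p)$ and
\begin{align*}
\Sigma_i = \lambda \sum_{k=1}^p w_k w_k^\top + \sum_{k=1}^i w_k w_k^\top\,.
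\end{align*}
Then $\norm{u_i}^2_{\Sigma_{i-1}} \leq 1/8 + 64\kappa^2 \leq 1/4$, and Cauchy--Schwarz gives $\norm{w_i}^2_{\Sigma_{i-1}^{-1}} \geq 1$. Consequently $\det \Sigma_i \geq 2 \det \Sigma_{i-1}$. Since $\Sigma_p = (1 + 1/\lambda)\Sigma_0$, we obtain $2^p \leq (1 + 32p/\delta^2)^d$, which implies the claim.
\end{proof}

The bound without one-sidedness is proved in Section~\ref{sec:any}.

\begin{lemma}\label{lem:any}
Every configuration has size at most $\const d^{5/2} \log^{3/2}(2d)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Choose $N$ to exceed the bound in Lemma~\ref{lem:one} in the connected case and the bound in Lemma~\ref{lem:any} in the general case. Let
\begin{align*}
L = \frac{2c}{\kappa} \log_2(4/\alpha) \qquad\text{and}\qquad \gamma = \frac{32NL}{\kappa^2\alpha}\,.
\end{align*}
Fix $(f_z,v_z)_{z \in \cZ}$ and $Z$, and write $\bar f = \E[f_Z]$ and $b = \E[v_Z] + \alpha$. Suppose that \eqref{eq:ratio} fails everywhere, which means that
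\begin{align}
0 \leq \gamma \Var[f_Z(x)] < \bar f(x) - b \quad \text{for all } x \in \cK\,. \label{eq:fail}
\end{align}

\paragraph{Step 1: Choosing the points}
To each model $z = (U,h)$ assign a point $y_z \in U$ with $|h(y_z)| \leq \delta/4$. In the general case any choice will do. In the connected case, apply Lemma~\ref{lem:walk} with $\rho = \delta/4$ to the models on each domain, which also provides times $\tau_z$. Let $\ell_z = \bar f(y_z)$.

\paragraph{Step 2: Choosing the scale}
Call $z$ relevant if $b - v_z \geq \alpha/2$. Since $\E[b - v_Z] = \alpha$,
\begin{align}
\E\big[(b - v_Z)\mathbf 1\{Z \text{ is relevant}\}\big] \geq \alpha/2\,. \label{eq:relevant}
\end{align}
By \eqref{eq:fail}, a relevant $z$ has $v_z < b < \ell_z$, and so $\alpha/2 \leq \ell_z - v_z \leq 1$. Classify the relevant models by three attributes: the domain; the number $r \in \{\alpha/2,\alpha,2\alpha,\ldots\}$ for which $r \leq \ell_z - v_z < 2r$; and which of $2/\kappa$ consecutive intervals of length $\kappa r$ contains $\ell_z - b \in (0,2r)$. There are at most $L$ classes, and $b - v_z < 2r$ on a class with scale $r$. By \eqref{eq:relevant}, some class $S$ with scale $r$ has $\bbP(Z \in S) \geq \alpha/(4rL)$. Using \eqref{eq:fail} again, for every $z \in S$,
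\begin{align}
\E\big[(f_Z(y_z) - \ell_z)^2 \,\big|\, Z \in S\big] \leq \frac{\Var[f_Z(y_z)]}{\bbP(Z \in S)} \leq \frac{2r}{\gamma} \cdot \frac{4rL}{\alpha} = \frac{\kappa^2 r^2}{4N}\,. \label{eq:small}
\end{align}

\paragraph{Step 3: Sampling a configuration}
Draw $z_1,\ldots,z_{2N}$ independently from the law of $Z$ given $Z \in S$. By \eqref{eq:small}, each of the $2N$ sums $\sum_{k \neq j} (f_{z_j}(y_{z_k}) - \ell_{z_k})^2$ has expectation at most $\kappa^2r^2/2$. Fix an outcome for which their average is at most $\kappa^2r^2/2$. At least $N$ of the sums are then at most $\kappa^2r^2$. Keep $N$ such indices and discard the rest.

The result is a configuration of size $N$. Indeed, (C3) holds by selection, while (C1) and (C2) follow from Step 1, the definition of $S$ and $\zeta\sqrt N \leq \kappa\alpha/2 \leq \kappa r$. In the general case this contradicts Lemma~\ref{lem:any}. In the connected case, relabel so that $\tau_{z_1} \leq \cdots \leq \tau_{z_N}$. Lemma~\ref{lem:walk} and the first part of Lemma~\ref{lem:band} show that the configuration is one-sided, contradicting Lemma~\ref{lem:one}.
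\end{proof}

\section{Proof of Lemma~\ref{lem:any}}\label{sec:any}

Let $R = \lceil C d \log(2d) \rceil$, where $C$ is a large universal constant. By (C2) and the pigeonhole principle, there is a set of $M \geq N/\lceil \sqrt R\, \rceil$ indices on which the values $\ell_k$ lie in an interval of length $\kappa r/\sqrt R$. Discard all other indices. It suffices to prove that $M \leq \const Rd$, so assume that $M \geq R$. Subdividing the interval splits the indices into $q \leq 2\sqrt{M/R}$ \emph{cells}, within each of which $\ell_k$ varies by at most $\kappa r/\sqrt M$.

For each $j$ let $K_j^\pm = \{k \neq j : \pm h_j(y_k) > 0\}$. These two sets partition the indices other than $j$. Let $\sigma_j^\pm$ be the maximum of $|h_j(y_k)|$ over $K_j^\pm$, or zero if that set is empty. Replacing $h_j$ by $-h_j$ does not affect the definition of a configuration, so assume that $\sigma_j^+ \geq \sigma_j^-$.

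\paragraph{Step 1: A matrix for each side}
We define $M \times M$ matrices $P^+$ and $P^-$. If $K_j^-$ is empty, let row $j$ of $P^-$ consist of ones. In all other cases let
\begin{align*}
P^\pm_{jk} = \frac{t^\pm_{jk} - h_j(y_k)}{\pm\sigma_j^\pm}\,.
\end{align*}
Here $t^\pm_{jk}$ depends on $k$ only through its cell. It equals $h_j(y_l)$ for an $l$ minimising $e_{jl}$ among the elements of $K_j^\pm$ in that cell, and equals $\pm\sigma_j^\pm$ if there are none. Each row is a function of the cell plus a linear function of $y_k$, so $\rank(P^\pm) \leq d+q$. By Lemma~\ref{lem:band}, $|P^\pm_{jk}| \leq 4(e_{jk} + \kappa/\sqrt M)$ for $k \in K_j^\pm$, and $t^\pm_{jk}/(\pm\sigma_j^\pm) \in [1-8\kappa,1]$ for all $k$. Together with (C1) and (C3), this gives
\begin{align}
\sum_{k \in K_j^\pm} (P^\pm_{jk})^2 \leq 64\kappa^2 \qquad\text{and}\qquad \frac12 \leq P^\pm_{jj} \leq \frac54\,. \label{eq:P}
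\end{align}
Call $j$ \emph{lopsided} if $0 < \sigma_j^- < \kappa\sigma_j^+$. In rows that are not lopsided, all entries of $P^+$ and $P^-$ have magnitude at most $1 + 1/\kappa$. In lopsided rows $P^-$ may be very large on $K_j^+$, and we will multiply these entries by exact zeros.

\paragraph{Step 2: Rounding}
Let $B$ be the matrix with a row for each lopsided $j$ and entries $B_{jk} = \mathbf 1\{k \notin K_j^+\}$. We claim that $\rank(B) < R$. For lopsided $j$, let $t_j^\pm = h_j(y_l)$ for an $l$ minimising $e_{jl}$ over all of $K_j^\pm$, and let
\begin{align*}
W_{jk} = \frac{t_j^+ - h_j(y_k)}{t_j^+ - t_j^-}\,.
\end{align*}
Then $\rank(W) \leq d+1$ and the denominator is at least $\sigma_j^+/2$. Lemma~\ref{lem:band} gives $|W_{jk} - B_{jk}| \leq 8(e_{jk} + \kappa/\sqrt R)$ for $k \neq j$. Since $\sigma_j^- > \delta$, we also have $|W_{jj} - 1| \leq (5\sigma_j^-/4)/(\sigma_j^+/2) \leq 3\kappa$. Any $R$ entries in a row of $W - B$ therefore have Euclidean norm at most $19\kappa \leq 1/5$.

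Suppose that $B$ has a non-singular $R \times R$ submatrix $B_0$. Its largest $d+1$ singular values are at most $R$. By the Eckart--Young theorem, the squares of the remaining $R - d - 1 \geq R/2$ singular values sum to at most $R/25$, so the geometric mean of these singular values is at most $\sqrt{2/25} < 1/2$. As $B_0$ has integer entries,
\begin{align*}
1 \leq |\det B_0| \leq R^{d+1} 2^{-R/2}\,.
\end{align*}
This is false for large enough $C$, which proves the claim.

\paragraph{Step 3: Counting}
Let $A$ agree with $B$ in the lopsided rows and with $P^+$ in the others, and let $T = A \circ P^-$. By \eqref{eq:P} and the observation following it, $T_{jj} \geq 1/4$ and every row of $T$ has norm at most a constant that does not depend on $C$. The inequality $(\tr T)^2 \leq \rank(T) \norm{T}_F^2$ now gives
\begin{align*}
M \leq \const \rank(T) \leq \const (R+d+q)(d+q) \leq \const \left(Rd + \sqrt{RM} + \frac MR\right)\,,
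\end{align*}
still with constants independent of $C$. For large enough $C$ the last term contributes at most $M/2$, and hence $M \leq \const Rd$. \qed

\section{Proof of Lemma~\ref{lem:cover}}\label{sec:cover}

Let $\eta = \delta/(4n)$. For each $U_i$ and each set of $s$ coordinates, the restrictions to $U_i$ of affine functions of those coordinates form a space of dimension at most $s+1$. Its unit ball in the supremum norm contains an $\eta$-net of size at most $(3/\eta)^{s+1}$. Let $\cZ$ consist of the pairs $(U_i,h)$, with $h$ in one of these nets, that are models. The bound on $|\cZ|$ follows.

Fix the losses and a comparator $x_\star \in U = U_i$, and let $G_t(x) = g_t(\ip{x,\theta})$. Since $\varepsilon \leq 1/2$, any two values of $G_t$ on $U$ differ by at most $2$. We first find an affine function $h_\star$ of at most $s$ coordinates such that $|h_\star| \leq 1$ on $U$, $h_\star(x_0) = 0$ for some $x_0 \in U$, each $G_t$ is a convex function of $h_\star$ on $U$, and
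\begin{align}
G_t(x) \leq G_t(x_\star) + 2/n \quad \text{whenever } x \in U \text{ and } |h_\star(x)| \leq 2\delta\,. \label{eq:slab}
\end{align}
For Theorem~\ref{thm:any}, take $h_\star(x) = \ip{x - x_\star,\theta}/D$ and use that the links are Lipschitz. For Theorem~\ref{thm:local}, take $h_\star = 0$ if the index is constant on $U$. Otherwise, by connectedness, the index has an affine rescaling $u$ with $u(U) = [0,1]$, and we take
\begin{align*}
h_\star(x) = u(x) - \left(1 - \frac1n\right)u(x_\star) - \frac1{2n}\,.
\end{align*}
This function vanishes somewhere on $U$. If $|h_\star(x)| \leq 2\delta = 1/(2n)$, then $u(x) = (1-1/n)u(x_\star) + u(x')/n$ for some $x' \in U$, and \eqref{eq:slab} follows from convexity of the link.

Choose $h$ in the net with $|h - h_\star| \leq \eta$ on $U$. Then $|h(x_0)| \leq \delta/4$, so $z = (U,h)$ belongs to $\cZ$. Let $v_t = f_t(x_\star) + \zeta$. By \eqref{eq:slab}, the pair $(f_t,v_t)$ satisfies \eqref{eq:c1}, and $G_t(x_0) \leq v_t$.

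Now let $x$, $y$ and $\lambda$ be as in \eqref{eq:c2}. Both $|h(x)|$ and $|h(y)|$ exceed $\delta$, so $\lambda_\star = h_\star(x)/h_\star(y)$ is positive and
\begin{align*}
|\lambda_\star - \lambda| = \frac{|h_\star(x) - \lambda h_\star(y)|}{|h_\star(y)|} \leq \frac{2\eta}{\delta/2} = \frac1n\,.
\end{align*}
In particular $\lambda_\star \leq 1$. By convexity of the link,
\begin{align*}
G_t(x) \leq \lambda_\star G_t(y) + (1-\lambda_\star) G_t(x_0) \leq \lambda G_t(y) + (1-\lambda)v_t + 2/n\,.
\end{align*}
Replacing $G_t$ by $f_t$ at $x$ and $y$ costs at most $2\varepsilon$, which proves \eqref{eq:c2}. \qed

\section{Proof of Theorem~\ref{thm:info}}\label{sec:reduction}

The learner replaces each observation by a Bernoulli variable with that mean. We may therefore assume that it observes a bit $b_t$ with conditional mean $f_t(x_t)$.

\paragraph{A one-round game}
Fix a probability vector $p$ on $\cZ$ with positive entries. A \emph{move} is a triple $a = (x,q_0,q_1)$, where $x \in \cK$ and $q_0,q_1$ are probability vectors on $\cZ$ with positive entries. Let $\cM$ be the set of tuples $\nu = (\mu_z, \mu_z f_z, \mu_z v_z)_{z \in \cZ}$, where $\mu$ is a probability vector and $(f_z,v_z) \in \cF_z$. It is convex and compact because each $\cF_z$ is. Define
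\begin{align*}
J(a,\nu) = \sum_{z \in \cZ} \mu_z \left(f_z(x) - v_z - \gamma f_z(x) \log\frac{q_1(z)}{p(z)} - \gamma(1 - f_z(x)) \log\frac{q_0(z)}{p(z)}\right)\,,
\end{align*}
which is linear and continuous in $\nu$.

Given $\nu$, let $Z$ have law $\mu$ and choose $x$ satisfying \eqref{eq:ratio}. Let $Y$ be Bernoulli with conditional mean $f_Z(x)$. For $b \in \{0,1\}$ and $\rho \in (0,1)$ let $q_b = (1-\rho)\bbP(Z = \cdot \mid Y = b) + \rho p$, with $q_b = p$ if $\bbP(Y = b) = 0$. Writing $I$ for mutual information,
\begin{align*}
\E\left[\log\frac{q_Y(Z)}{p(Z)}\right] &\geq \log(1-\rho) + I(Z;Y) + \KL(\mu,p) \\
&\geq \log(1-\rho) + 2\Var[f_Z(x)]\,,
\end{align*}
where the last step is Pinsker's inequality. Letting $\rho \to 0$ shows that $\inf_a J(a,\nu) \leq \alpha$ for every $\nu \in \cM$.

\paragraph{Minimax duality}
We use the following case of the minimax theorem of \citet{Fan53}. If a function on the product of a convex set and a compact convex set is affine in each argument and continuous in the second, then the infimum over the first argument commutes with the maximum over the second. Apply this to the finitely supported distributions on moves and to $\cM$. It yields a finitely supported distribution $\pi_p$ with
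\begin{align}
\E_{a \sim \pi_p}[J(a,\nu)] \leq 2\alpha \quad \text{for all } \nu \in \cM\,. \label{eq:game}
\end{align}

\paragraph{The policy}
Let $p_1$ be uniform on $\cZ$. In round $t$, draw $(x_t,q_0,q_1)$ from $\pi_{p_t}$, play $x_t$, observe $b_t$ and set $p_{t+1} = q_{b_t}$. All these variables take finitely many values. Suppose that $(f_t,v_t) \in \cF_z$ for all $t$. Applying \eqref{eq:game} with $\mu$ concentrated at $z$ gives
\begin{align*}
\E[f_t(x_t) - v_t] \leq 2\alpha + \gamma \E\left[\log\frac{p_{t+1}(z)}{p_t(z)}\right]\,.
\end{align*}
Summing over $t$ and using $p_{n+1}(z)/p_1(z) \leq |\cZ|$ completes the proof. \qed

\section{Proofs of Corollary~\ref{cor:holder} and Proposition~\ref{prop:lower}}\label{sec:lower}

All three lower bounds use the argument of \citet{ACFS02} in the following form.

\begin{lemma}\label{lem:needle}
Let $k \geq 8$ and let $\psi_1,\ldots,\psi_k : \cK \to [0,1]$ each attain the value $1$, with $\sum_i \psi_i \leq 2$. Let $0 < \Delta \leq \min(1/4, \sqrt{k/n}/8)$. With Bernoulli observations, every policy has regret at least $n\Delta/2$ for one of the fixed losses $1/2 - \Delta\psi_i$.
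\end{lemma}

\begin{proof}
Let $\bbP_i$ be the law of the history under the $i$th loss and $\bbP_0$ its law under the constant loss $1/2$. The relative entropy between Bernoulli laws with means $1/2$ and $1/2 - a$ is at most $4a^2$ for $0 \leq a \leq 1/4$. By the chain rule, $\sum_i \KL(\bbP_0,\bbP_i) \leq 8n\Delta^2$. Let $T_i = \frac1n \sum_t \psi_i(x_t) \in [0,1]$. By the inequalities of Pinsker and Jensen,
\begin{align*}
\frac1k \sum_{i=1}^k \E_i[T_i] \leq \frac2k + \sqrt{\frac{4n\Delta^2}{k}} \leq \frac12\,.
\end{align*}
The regret under the $i$th loss is $n\Delta(1 - \E_i[T_i])$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $q = \lceil n^{1/(2\beta+m)} \rceil$ and divide $[0,1]^m$ into $q^m$ closed cubes of side $1/q$. Let $\phi$ list the monomials of degree between $1$ and $\lceil\beta\rceil$. This map is continuous and injective, so we may identify $x$ with $\phi(x)$, and the images of the cubes are compact and connected. On each cube, $h$ is within $\varepsilon = O(q^{-\beta})$ of a Taylor polynomial, whose constant term can be absorbed into the links. The links are Lipschitz, so Theorem~\ref{thm:local} applies with $c = q^m$ and $s = d = O(1)$. It bounds the regret by $O((\sqrt{q^m n} + nq^{-\beta})\log^{3/2} n)$, as required.

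For the lower bound, let the $\psi_i$ be rescaled copies of a smooth bump, one supported inside each cube. Take $h = -\Delta\psi_i$ and $g_t(u) = 1/2 + u$, where $\Delta$ is a sufficiently small constant multiple of $q^{-\beta}$. Then $h$ lies in the H\"older ball and Lemma~\ref{lem:needle} applies with $k = q^m$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $\cK$ consist of the pairs $(x,y)$, where $x$ is a standard basis vector of $\R^c$ and $y$ is a probability vector in $\R^{d-c}$. Let $k = c(d-c) \geq cd/2$ and $\Delta = \sqrt{k/n}/8$. Let $g$ be the convex piecewise linear function interpolating
\begin{align*}
g(-1) = 1/2\,, \qquad g(-1+1/k) = 1/2 - \Delta\,, \qquad g(1/k) = 1/2\,.
\end{align*}
For $a \leq c$ and $b \leq d-c$, the index $y_b/k - x_a$ has a $2$-sparse direction. The corresponding loss is $1/2 - \Delta\psi_{ab}$, where $\psi_{ab}(x,y) = y_b$ if $x_a = 1$ and $\psi_{ab}(x,y) = (1-y_b)/k$ otherwise. These $k$ functions sum to at most $2$, so Lemma~\ref{lem:needle} gives regret at least $\sqrt{kn}/16 \geq \sqrt{cdn}/23$.

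(ii) Write $x = (\cos\varphi,\sin\varphi)$ and let $k = \lceil n^{1/5} \rceil$, with $n$ large. Choose smooth $\pi$-periodic bumps $\psi_1,\ldots,\psi_k$ of height one with disjoint supports and $|\psi_i''| \leq \const k^2$. Let $\Delta$ be a sufficiently small constant multiple of $k^{-2}$. Then Lemma~\ref{lem:needle} applies, and each $F = 1/2 - \Delta\psi_i$ satisfies $F + F'' \geq 0$. By periodicity and integration by parts on $[\varphi,\varphi+\pi]$,
\begin{align*}
F(\varphi) = \int_0^\pi |\sin(\varphi - \omega)|\, \frac{F(\omega) + F''(\omega)}{2}\, \mathrm d\omega\,.
\end{align*}
The density $(F+F'')/2$ has mass at most $\pi/4 < 1$ on $[0,\pi]$. Independently for each round, let $\theta_t = (-\sin\omega,\cos\omega)$ with $\omega$ drawn according to this density, and let $\theta_t = 0$ with the remaining probability. Then $\E|\ip{x,\theta_t}| = F(\varphi)$. The law of the observations and the expected regret against each fixed action are thus the same as for the fixed loss $F$. Hence, for every policy, some realisation of $(\theta_t)$ has regret at least $n\Delta/2 = \Omega(n^{3/5})$.
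\end{proof}

\end{document}
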